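# DISCOUNTED LOCAL CLOCKS AND THE MINIMAX EXPONENT OF EVENT-DRIVEN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We consider locating the zero of a map whose components are sums of terms, each measured in noise by its own source, under an arbitrary pattern of arrivals and delays. The dimension is fixed, the terms are Lipschitz and Hölder of order $\beta\ge1$, and the map satisfies a nondegeneracy condition that covers strongly monotone and max-norm contraction problems. For every deterministic pattern, we determine the minimax error up to a subpolynomial factor, over all schemes that may choose their points of measurement. It is given by local clocks that discount each measurement according to vertex-disjoint paths in the dependency graph. The factor is polylogarithmic if $\beta=1$ or if each term involves at most two coordinates. The upper bound is attained by one centralized scheme that does not know the pattern.

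**Key words** : Stochastic approximation; asynchronous computation; local clocks; delays; minimax error; disjoint paths

## 1. Introduction

Stochastic approximation began with the recursion of Robbins and Monro [12],
$$x(n+1)=x(n)+a(n)\left[h(x(n))+M(n+1)\right],\tag{1}$$
for solving $h(x)=0$ when $h:\mathcal R^d\mapsto\mathcal R^d$ is observed in noise. For suitable step-sizes, bounded iterates inherit the long run behaviour of the o.d.e. $\dot x=h(x)$; see [3]. When different components are updated at different times, this can be preserved by indexing the step-size of each component by its own number of updates, its 'local clock'. The update times must then be suitably balanced [2, 17].

Borkar, Sahasrabudhe and Ashok Vardhan [4], motivated by [6], allowed asynchrony within a component as well. They take $h_i=\sum_{j\in\mathcal N(i)}h_{ij}$, with $\mathcal N(i)$ finite and nonempty and each term reported separately. We call the pair $(i,j)$ a *source*. Let $\xi_{ij}(n)$ indicate a report from it at time $n$, and let $\nu(i,j,n)$ count its reports up to that time. With delays suppressed, their iteration is
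$$x_i(n+1)=x_i(n)+\sum_{j\in\mathcal N(i)}a(\nu(i,j,n))\,\xi_{ij}(n+1)\left[h_{ij}(x(n))+M_i(n+1)\right].\tag{2}$$
We recall their result for motivation.

***Theorem* 1.1** [4] — *Let the $h_{ij}$ be Lipschitz and the $\xi_{ij}(n)$ independent with $P(\xi_{ij}(n)=1)=p_{ij}>0$. Under the conditions of [4] on step-sizes and delays, a.s. bounded iterates converge a.s. to an internally chain transitive invariant set of $\dot x=h(x)$.*

Some regularity of the events is needed here. Take $d=1$, $h_{11}(x)=1-x$, $h_{12}(x)=-1-x$, $a(n)=1/n$ and no noise. Let the first source report at the times in $\bigcup_k[4^k,2\cdot4^k)$ and the second at all other times. Both have positive lower frequency. Yet each spell of activity divides the distance to $1$, respectively $-1$, by a factor tending to $4$. The iterates therefore oscillate between $\pm3/5$ in the limit.

This raises the question we address: *given any pattern of arrivals and delays, how accurately can the zero be found by any method?*

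Let $V=\{1,\dots,d\}$ and let $\|\cdot\|$ be the max-norm. Each source has a prescribed nonempty set $D_{ij}\subset V$ of arguments, with $i\in D_i:=\bigcup_jD_{ij}$. The choice $D_{ij}=V$ is allowed. Put $\Delta=\max|D_{ij}|$. We refer to these data as the *network*.

A *pattern* is a collection of measurements $e$. Each has a source, an integer issue time $s_e\ge0$ and an integer or infinite arrival time $t_e>s_e$. Finitely many are issued at each time. Patterns are deterministic except in Theorem 2.2. Let $E_{ij}(n)$ be the set of measurements of source $(i,j)$ with $t_e\le n$, so that $\nu(i,j,n)=|E_{ij}(n)|$.

At time $s_e$ a *probe* $X_e\in\mathcal R^d$ is chosen, and at time $t_e$ the value $h_{ij}(X_e)+M_e$ is received. A *scheme* is any measurable, possibly randomized, rule that chooses the probes issued at time $n$, and an estimate $x(n)$, from the values received by time $n$.

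Fix $\beta\ge1$, $L>1>\mu>0$ and $\sigma>0$. We assume:

- **(A1)** Each $h_{ij}$ depends only on the coordinates in $D_{ij}$ and is $L$-Lipschitz. For each $x$ there is a polynomial $P_x$ of degree $<\beta$ with $|h_{ij}(y)-P_x(y)|\le L\|y-x\|^\beta$ for all $y$.
- **(A2)** $h$ has a zero $x^*\in[0,1]^d$, and $\max_{i:\,x_i\ne y_i}|h_i(x)-h_i(y)|\ge\mu\|x-y\|$ for $x\ne y$.
- **(A3)** Given the whole history preceding its arrival, $M_e$ has mean zero and variance at most $\sigma^2$. Simultaneous arrivals are taken in a fixed order.

For $\beta=1$, (A1) is just the Lipschitz condition. The inequality in (A2) holds for a suitable $\mu$ if $-h$ is strongly monotone, or if $x\mapsto x+h(x)$ is a max-norm contraction.

Draw an arc $k\to i$ whenever $k\in D_i\setminus\{i\}$. Say that $I\subset V$ is *linked* to $D\subset V$ if there are $|I|$ vertex-disjoint directed paths from $I$ to $D$. Paths with a single vertex are allowed. Let $\mathcal L_{ij}$ be the family of sets linked to $D_{ij}$, including the empty set. Define the *discounted local clocks* $\nu_\epsilon$ and the numbers $\rho_i(n)$ recursively in $n$ by
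$$\nu_\epsilon(i,j,n)=\sum_{e\in E_{ij}(n)}\ \min_{I\in\mathcal L_{ij}}\ \prod_{k\in I}\frac{\epsilon^{1/\beta}}{\rho_k(s_e)},\tag{3}$$
$$\rho_i(n)=\min\Big(\{1\}\cup\{\epsilon\in(0,1]:\ \epsilon^2\nu_\epsilon(i,j,n)\ge1\ \ \forall j\in\mathcal N(i)\}\Big).\tag{4}$$
Put $\rho(n)=\max_i\rho_i(n)$.

The idea is that accuracy $\epsilon$ requires about $\epsilon^{-2}$ probes within $\epsilon^{1/\beta}$ of $x^*$ in the coordinates $D_{ij}$. When $e$ is issued, the $k$th equation has been resolved only to within $\rho_k(s_e)$. These uncertainties spread along the arcs, and they count separately only if they reach $D_{ij}$ by disjoint paths. The summand in (3) is then the chance that the probe is useful.

Fix $\delta\in(0,1)$. Constants $c,C$ depend only on the network and on $\beta,L,\mu,\sigma,\delta$. They never depend on the pattern or the time. Logarithms are to base 2. Let
$$g_0(u)=\begin{cases}\log(2+u)&\text{if }\Delta(1-1/\beta)<2,\\ u^\kappa&\text{otherwise,}\end{cases}\qquad\quad\Lambda(\rho)=C\,2^{Cg_0(\log(1/\rho))},$$
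where $\kappa\in(0,1)$ is fixed so that $\Delta(\beta^{-\kappa}-\beta^{-1})<2$. Thus $\Lambda(\rho)=\rho^{-o(1)}$ as $\rho\downarrow0$, and $\Lambda$ is polylogarithmic if $\beta=1$ or $\Delta\le2$.

Our main result, Theorems 2.1 and 3.1, is that under (A1)-(A3), for every pattern and every $n$, the minimax error at confidence $1-\delta$ lies between
$$\rho(n)/\Lambda(\rho(n))\qquad\text{and}\qquad\rho(n)\,\Lambda(\rho(n)).$$
Each summand in (3) lies in $[\epsilon^{\Delta/\beta},1]$. So when $\nu(n):=\min_{i,j}\nu(i,j,n)\ge1$,
$$\nu(n)^{-1/2}\le\rho(n)\le\nu(n)^{-\beta/(2\beta+\Delta)}.\tag{5}$$
Section 4 shows that both extreme exponents occur, so ordinary local clocks do not determine the error.

The closest earlier work is that of Duchi, Ruan and Yun [5]. They obtained dimension-dependent upper and lower bounds for convex optimization with a single oracle queried in equal batches. Irregular patterns have mostly been studied through dimension-free bounds. Woodworth et al. [16] give lower bounds in terms of the depth and size of the graph of queries, in a dimension that grows with its size. Tyurin [15] finds optimal time complexities for workers of arbitrarily varying speed, and Attia, Gaash and Koren [1] treat arbitrary delays. These results do not give the error for a given pattern on a fixed network.

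Our scheme eliminates cells, as is done for Lipschitz bandits with batched or delayed feedback [7, 9], and uses the median of means [10]. Random bumps are a standard device for lower bounds [14]. The correspondence between disjoint paths and matchings used in Section 3 goes back to [8].

Unlike (2), our scheme is centralized and stores past data, and our constants can grow rapidly with $d$. Its purpose is to establish what is attainable. We begin with its analysis.

## 2. Convergence Analysis

Put $u_i(n)=\log(1/\rho_i(n))$, $u(n)=(u_i(n))_{i\in V}$ and $u_*(n)=\min_iu_i(n)$. These vanish at $n=0$ and are nondecreasing. For $v\ge0$, $w\in[0,\infty)^d$ and a function $f\ge0$ applied coordinatewise, define
$$\Phi_{ij}(v,w)=\max_{I\in\mathcal L_{ij}}\sum_{k\in I}(v-w_k),\qquad J^f_{ij}(n,v)=4^{-v}\sum_{e\in E_{ij}(n)}2^{-\Phi_{ij}(v/\beta,\,f(u(s_e)))}.$$
Write $J_{ij}$ when $f$ is the identity. By (4), for $v>0$,
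$$u_i(n)\ge v\iff J_{ij}(n,v)\ge1\quad\forall j\in\mathcal N(i).\tag{6}$$
The family $\mathcal L_{ij}$ is closed under subsets, and its members have at most $\Delta$ elements. Hence for $y\ge0$,
$$(v'-w'_k)^+\le(v-w_k)^++y\ \ \forall k\quad\Longrightarrow\quad\Phi_{ij}(v',w')\le\Phi_{ij}(v,w)+\Delta y.\tag{7}$$

The function $g_0$ is concave and nondecreasing, and $g_0(v)\ge c\log(1+v)$ for $v\ge1$. For $g=Ag_0$ with $A>0$, put $\tilde g(v)=g(v/\beta)-g(v)/\beta$. By the choice of $g_0$, there is $c_0>0$ independent of $A$ such that
$$0\le\Delta\tilde g(v)\le(2-c_0)g(v).\tag{8}$$

For $m\ge1$ let $b_m=2^{-m/\beta}$. The *cells* of level $m$ of source $(i,j)$ are the half-open cubes of the grid $b_m\mathbb Z^{D_{ij}}$. In each cell place a regular product grid of $\lceil\beta\rceil^{|D_{ij}|}$ *nodes*. Nodes of different sources or levels are regarded as distinct.

Tensor product Lagrange interpolation at the nodes of a cell has bounded norm and reproduces polynomials of degree $<\beta$. So by (A1), node values accurate to $2^{-m}$ give an interpolant within $C2^{-m}$ of $h_{ij}$ on the cell. Fix $C_1\ge L\max_i|\mathcal N(i)|$ such that these errors, summed over $j\in\mathcal N(i)$, are at most $C_12^{-m}$. Let $K_m=k_0m\lceil16\sigma^24^m\rceil$, with the integer $k_0$ chosen in Lemma 2.3.

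The scheme maintains a decreasing set $S(n)$, with $S(0)=[0,1]^d$, as follows.

1. For each measurement of source $(i,j)$ issued at time $n$, draw afresh a level $m$ with probability $1/(m(m+1))$. Draw uniformly a cell of that level meeting the projection of $S(n)$ on $D_{ij}$, and then uniformly a node of that cell. Probe at this node, setting the other coordinates to zero.
2. Once a node of level $m$ has received $K_m$ values, split these into $k_0m$ consecutive blocks of equal size. The median of the block means is its estimate from then on.
3. Suppose that for every $j\in\mathcal N(i)$, all nodes of the level $m$ cell containing $x_{D_{ij}}$ have estimates. Then define $\hat h_i^m(x)$ as the sum of the corresponding interpolants at $x$.
4. Let $S(n)$ consist of those $x\in[0,1]^d$ for which $|\hat h^m_i(x)|\le C_12^{-m}$ whenever $\hat h_i^m(x)$ is defined at time $n$. Select $x(n)\in S(n)$.

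The set $S(n)$ is semialgebraic, so the selection can be made measurably. If it becomes empty, the scheme outputs $0$ and ignores later measurements. The scheme uses only the network and $\beta,L,\sigma,\delta$.

The first lemma shows where the disjoint paths come from.

*Lemma* 2.1 — Let $v>0$ and $w\in[0,\infty)^d$. Suppose $S\subset[0,1]^d$ and $|h_k|\le4C_12^{-w_k}$ on $S$ for all $k$. Then the projection of $S$ on $D_{ij}$ can be covered by $C2^{\Phi_{ij}(v,w)}$ cubes of side $2^{-v}$.

PROOF : Write $D=D_{ij}$. For $W\subset V$ let $r(W)$ be the largest size of a subset of $W$ linked to $D$. We use two classical facts. By Menger's theorem [13], $r(W)$ is the least size of a vertex set meeting all paths from $W$ to $D$. By Perfect's theorem [11], the sets linked to $D$ are the independent sets of a matroid.

For $U\subset V$ put $\bar U=D\cup\bigcup_{k\in U}D_k\supset U$ and $\partial U=\bar U\setminus U$. We claim that
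$$r(W)=\min_{U\subset V\setminus W}|\partial U|.\tag{9}$$
If $U\cap W=\emptyset$, the last vertex outside $U$ on any path from $W$ to $D$ lies in $\partial U$. Conversely, let $Z$ meet all such paths, and let $U$ be the set of vertices from which $D$ can be reached by a path avoiding $Z$. Then $U\cap W=\emptyset$ and $\partial U\subset Z$. This proves (9).

The function $|\partial U|=|\bar U|-|U|$ is submodular. Suppose $W\subset W'$ and that $U,U'$ are respective minimizers in (9). Since $U\cup U'$ is admissible for $W$,
$$|\partial(U\cap U')|\le|\partial U'|+|\partial U|-|\partial(U\cup U')|\le|\partial U'|.$$
Thus $U\cap U'$ is also a minimizer for $W'$.

Let $0=v_0<\dots<v_q=v$ list $0$, $v$ and the values $w_k$ between them. Put $W_l=\{k:w_k\le v_{l-1}\}$ for $1\le l\le q$. These sets increase, so they have minimizers $U_1\supset\dots\supset U_q$. We show by induction on $l$ that $S$ splits into at most
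$$C^l\prod_{l'\le l}2^{r(W_{l'})(v_{l'}-v_{l'-1})}$$
pieces, on each of which every coordinate in $\bar U_l$ varies by at most $2^{-v_l}$. For $l=0$ this holds with $U_0=V$.

For the induction step, subdivide each piece so that the $r(W_l)$ coordinates in $\partial U_l\subset\bar U_{l-1}$ vary by at most $2^{-v_l}$. This takes at most $\lceil2^{v_l-v_{l-1}}\rceil^{r(W_l)}$ parts. Let $x,y$ lie in one part, and let $x'$ agree with $y$ on $U_l$ and with $x$ elsewhere. For $k\in U_l$ we have $w_k\ge v_l$ and $D_k\subset\bar U_l$. Hence
$$|h_k(x)-h_k(x')|\le|h_k(x)|+|h_k(y)|+|h_k(y)-h_k(x')|\le C2^{-v_l}.$$
By (A2), $\|x-x'\|\le C2^{-v_l}$. A further subdivision into boundedly many parts completes the step.

Finally, the matroid property gives linked sets $I_1\subset\dots\subset I_q$ with $I_l\subset W_l$ and $|I_l|=r(W_l)$. Therefore
$$\sum_lr(W_l)(v_l-v_{l-1})\le\sum_{k\in I_q}(v-w_k)\le\Phi_{ij}(v,w).$$
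Since $D\subset\bar U_q$ and $q\le d+1$, the lemma follows. □

The next lemma ensures that the losses of the scheme do not accumulate through the recursion (3)-(4), however long the pattern is.

*Lemma* 2.2 — Given $K>0$, there is $A>0$ such that the following holds with $g=Ag_0$ and $f(w)=(w-g(w))^+$. If $f(u_i(n))\ge m\ge1$, then $J^f_{ij}(n,m)\ge Km^3$ for all $j\in\mathcal N(i)$.

PROOF : The function $w-g(w)$ is convex and nonpositive at $0$, and $g$ is nondecreasing. So $f$ is nondecreasing and $1$-Lipschitz, with $f(0)=0$. Choose $v\le u_i(n)$ with $f(v)=m$, so that $v=m+g(v)$. For every $w\ge0$,
$$m/\beta-f(w)=[m/\beta-f(v/\beta)]+[f(v/\beta)-f(w)]\le\tilde g(v)+(v/\beta-w)^+.$$
By (6)-(8),
$$J^f_{ij}(n,m)\ge2^{2g(v)-\Delta\tilde g(v)}J_{ij}(n,v)\ge2^{c_0g(v)}\ge(1+m)^{cA}.$$
Take $A$ large. □

Let $\pi_e(z)$ be the conditional probability that measurement $e$ is assigned to node $z$, given the history just before its probe is drawn.

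*Lemma* 2.3 — There is a constant $k_0$ with the following property. Let $E_{ijm}$ be any deterministic finite sets of measurements of source $(i,j)$. With probability at least $1-\delta$, for all $i,j,m$ and all nodes $z$ of level $m$ of source $(i,j)$:

(a) the estimate at $z$, if it is ever formed, has error at most $2^{-m}$;

(b) at least $\frac12\sum_{e\in E_{ijm}}\pi_e(z)-K_m$ members of $E_{ijm}$ are assigned to $z$.

PROOF : The noise terms of successive arrivals at $z$, continued by zeros if there are finitely many, are martingale differences with conditional variance at most $\sigma^2$. By Chebyshev's inequality, each block mean has error above $2^{-m}$ with conditional probability at most $1/16$, given the earlier blocks. So at least half of the blocks do so with probability at most $2^{k_0m}16^{-k_0m/2}=2^{-k_0m}$.

Let $\chi_e$ indicate that $e$ is assigned to $z$. The conditional mean of $\exp(-\chi_e)$ is at most $\exp(-\pi_e(z)/2)$. Therefore
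$$\exp\Big(\sum_e\big(\tfrac12\pi_e(z)-\chi_e\big)\Big)\tag{10}$$
is a supermartingale as $e$ runs through $E_{ijm}$ in the order of drawing. By Markov's inequality, (b) fails with probability at most $\exp(-K_m)\le2^{-k_0m}$.

At most $C2^{\Delta m}$ nodes of level $m$ can ever be used. Summing over these nodes and over $m$ proves the claim for large $k_0$. □

We can now prove the first half of the main result.

***Theorem* 2.1** — *Assume* **(A1)-(A3)**. *For every pattern, with probability at least $1-\delta$ the above scheme satisfies*
$$\|x(n)-x^*\|\le\rho(n)\Lambda(\rho(n))\qquad\forall\,n\ge0.$$

PROOF : Take $f$ from Lemma 2.2, with $K$ chosen below. Let $n_{im}$ be the first $n$ with $f(u_i(n))\ge m$. Put $E_{ijm}=E_{ij}(n_{im})$, or $E_{ijm}=\emptyset$ if there is no such $n$. We work on the event of Lemma 2.3.

By (a), $|\hat h_i^m-h_i|\le C_12^{-m}$ wherever $\hat h^m_i$ is defined. In particular $x^*\in S(n)$ for all $n$. We prove by induction on $n$ that
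$$|h_i(x)|\le4C_12^{-f(u_i(n))}\qquad\forall\,x\in S(n),\ i\in V.\tag{11}$$
Let $m=\lfloor f(u_i(n))\rfloor$. If $m=0$, as is the case at $n=0$, then (11) follows from the Lipschitz condition.

Suppose $m\ge1$. Fix $x\in S(n)$, $j\in\mathcal N(i)$ and a node $z$ of the level $m$ cell containing $x_{D_{ij}}$. Every $e\in E_{ijm}$ has $s_e<n$. So $x\in S(s_e)$, and this cell was eligible when $e$ was issued. By the induction hypothesis and Lemma 2.1, at most $C2^{\Phi_{ij}(m/\beta,f(u(s_e)))}$ cells of level $m$ were eligible. Hence
$$\sum_{e\in E_{ijm}}\pi_e(z)\ge c\,m^{-2}4^mJ^f_{ij}(n_{im},m)\ge cKm4^m,$$
where $c$ does not depend on $K$ or $A$. Choose $K$ so that the right side is at least $4K_m$ for all $m$.

By (b), $z$ has received $K_m$ values by time $n_{im}\le n$. Thus $\hat h_i^m(x)$ is defined at time $n$. Since $x\in S(n)$, we get $|h_i(x)|\le2C_12^{-m}$, which proves (11).

Finally, (A2) and (11) give $\|x(n)-x^*\|\le C2^{-f(u_*(n))}\le C2^{g(u_*(n))}\rho(n)$. □

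The events may also be driven by the computation itself.

***Theorem* 2.2** — *Let the decisions to issue and to deliver measurements depend arbitrarily on the history. Suppose that each probe is drawn afresh after its issue is decided, and that each source delivers in the order in which its probes were drawn. Assume* **(A1)-(A3)**, *with these decisions included in the history. Then Theorem 2.1 holds with $\rho(n)$ computed from the realized pattern.*

PROOF : That the pattern is deterministic was used only in Lemma 2.3(b). Run (10) along all measurements of the source. By the maximal inequality for nonnegative supermartingales, (b) holds for all initial segments simultaneously, with the same failure probability. Every $E_{ij}(n)$ is an initial segment, and the rest of the proof is pathwise. □

## 3. A Lower Bound

We now show that no scheme does substantially better. We hide the zero under random bumps of all scales, and entrust each scale to a source that is slow to resolve it. We first need a counterpart of Lemma 2.2.

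*Lemma* 3.1 — Given $\eta>0$, there are $m_0\ge1$ and $A>0$ such that the following holds with $g=Ag_0$ and $F(w)=m_0+w+g(w)$. If $m>F(u_i(n))$, then $J^F_{ij}(n,m)\le\eta\,m^{-2\Delta-4}$ for some $j\in\mathcal N(i)$.

PROOF : Write $m=F(v)$ with $v>u_i(n)$. By (6), some $j$ has $J_{ij}(n,v)<1$.

If $v\le1$, this implies $\nu(i,j,n)\le2^{2+\Delta}$. Then $J^F_{ij}(n,m)\le2^{2+\Delta}4^{-m}$, which suffices when $m_0$ is large. Fix such an $m_0$.

Now let $v>1$. For $w\le v/\beta$ we have $g(w)\le g(v/\beta)$. It follows that for all $w\ge0$,
$$(v/\beta-w)^+\le(m/\beta-F(w))^++\tilde g(v)+m_0.$$
By (7) and (8), $J^F_{ij}(n,m)\le2^{\Delta m_0-c_0g(v)}$. Also $m\le(m_0+v)(1+g(v))$ and $(1+g(v))^{2\Delta+4}\le C2^{c_0g(v)/2}$. Hence
$$m^{2\Delta+4}J^F_{ij}(n,m)\le C2^{\Delta m_0}(m_0+v)^{2\Delta+4}(1+v)^{-cA}.$$
As $A\uparrow\infty$ this tends to $0$, uniformly in $v>1$. □

Fix a pattern, a time $N$ and a scheme. The number $\eta$ will be chosen in Lemma 3.4. Until then, constants do not depend on $\eta$, $m_0$ or $A$. We define the following objects.

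1. *A matrix $B$.* Suppose that $|I|$ disjoint paths lead from $I$ onto $I'$. Match each $i\notin I$ to its predecessor if it lies on one of these paths, and to itself otherwise. This is a bijection from $V\setminus I$ to $V\setminus I'$ that sends each $i$ into $D_i$. So, among matrices with $B_{ik}=0$ for $k\notin D_i$, the minor with rows $V\setminus I$ and columns $V\setminus I'$ is a nonzero polynomial in the free entries. We can therefore choose such a $B$, as close to the identity as desired, with all these minors nonzero.

2. *Hidden levels.* Let $\bar m=\lfloor F(u_*(N))\rfloor+1$. We use the integer levels $F(0)<m\le\bar m$. Call $(i,m)$ *hidden* at time $n$ if $m>F(u_i(n))$. It is hidden at time $0$. Let $n'_{im}$ be the last time $\le N$ at which it is hidden, and let $j(i,m)$ be given by Lemma 3.1 at that time.

3. *Bumps.* Fix a smooth $\psi:\mathcal R\mapsto[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For $\lambda=(i,m,z)$, with $D=D_{i,j(i,m)}$ and $z\in\mathbb Z^D$, let $\phi_\lambda(x)=\prod_{k\in D}\psi(x_k/b_m-z_k)$. For given $i,m,x$, at most $2^\Delta$ of these are nonzero and at least one equals $1$. Call $\lambda$ hidden when $(i,m)$ is.

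4. *The problem.* Let the $\omega_\lambda$ be independent and uniform on $[-1,1]$. Let $\alpha_m=\alpha m^{-2}2^{-m}$ with $\alpha>0$, and put
$$h_i(x)=-\sum_kB_{ik}\big(x_k-\tfrac12\big)+\sum_{\lambda=(i,m,z)}\alpha_m\omega_\lambda\phi_\lambda(x).\tag{12}$$
Assign the linear term with index $k\in D_i$ to a source $(i,j)$ with $k\in D_{ij}$. Assign the bumps of level $m$ to the source $(i,j(i,m))$. This defines the $h_{ij}$.

*Lemma* 3.2 — One can choose $B$ and $\alpha$, independently of the pattern and of $N,m_0,A$, so that (A1) and (A2) hold for all $\omega$. Moreover, for each pair $I,I'$ as above, $x\mapsto(h_{V\setminus I}(x),x_{I'})$ is a bijection of $\mathcal R^d$ with $C$-Lipschitz inverse.

PROOF : The derivatives of order $l$ of the level $m$ part of (12) are bounded by $C\alpha_mb_m^{-l}$, for $0\le l\le p:=\lceil\beta\rceil$. Its Taylor remainder of degree $p-1$ at distance $t$ is therefore at most
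$$C\alpha_m\min\{(t/b_m)^p,(t/b_m)^{p-1}\}\le C\alpha_m(t/b_m)^\beta=C\alpha m^{-2}t^\beta.$$
Its supremum and Lipschitz constant are at most $C\alpha m^{-2}$. Summed over $m$, these bounds contribute at most $C\alpha$ to each of the three norms.

Take $B$ close to the identity and then $\alpha$ small. Since $L>1$, (A1) holds. The map $x\mapsto x+h(x)$ is a contraction of modulus at most $1-\mu$. This gives the inequality in (A2) and a unique zero. The zero lies within $C\alpha/\mu$ of the centre of the unit cube, and hence in the cube.

Finally, the maps in the statement are perturbations, with Lipschitz constant $C\alpha$, of finitely many invertible affine maps. For small $\alpha$ the last claim follows from the contraction principle. □

Next we represent Gaussian noise so that most coefficients remain entirely unseen until they have been probed many times. Give each $\lambda$ of level $m$ an infinite list of variables. Given $\omega$, all entries are independent and Gaussian, with mean $\alpha_m\omega_\lambda$ and variance $\sigma_m^2=2^{-\Delta-1}\sigma^2m^{-2}$.

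When measurement $e$ arrives, read the next unread entry for each bump $\lambda$ of its source with $\phi_\lambda(X_e)\ne0$, and multiply that entry by $\phi_\lambda(X_e)$. Add these products to the linear terms of the source. The variance so far is at most $2^\Delta\sum_m\sigma_m^2<\sigma^2$. Add a suitable multiple of a fresh standard Gaussian variable to make it exactly $\sigma^2$. Given $\omega$, the observations then have the same law as under i.i.d. Gaussian noise of variance $\sigma^2$.

Put
$$\delta_m=\frac{\delta}{6d\,2^\Delta m^2},\qquad T_m=\lfloor(\delta_m\sigma_m/\alpha_m)^2\rfloor,\qquad\text{so that}\quad T_m+1\ge c\,4^mm^{-2}.\tag{13}$$
Let $q_y$ be the joint density of the first $T_m$ entries of a list when $\omega_\lambda=y$. It is log-concave in $y$, so $q_y\ge\min(q_{-1},q_1)$ for $|y|\le1$. With $\zeta$ standard Gaussian, this minimum has total mass
$$P\big(|\zeta|>\alpha_m\sqrt{T_m}/\sigma_m\big)\ge1-\delta_m.$$
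Thus $q_y=(1-\delta_m)q+\delta_mq'_y$ for probability densities $q$ and $q'_y$, where $q$ does not depend on $y$.

We may therefore generate the lists, independently for each $\lambda$, as follows. Independently of $\omega_\lambda$ and of each other, *mark* $\lambda$ with probability $\delta_m$ and draw a *dummy* vector from $q$. The first $T_m$ entries are the dummy vector if $\lambda$ is unmarked, and are drawn from $q'_{\omega_\lambda}$ otherwise. Later entries are drawn as before.

Call $\lambda$ *exposed* at time $n$ if it is marked or if more than $T_m$ of its entries have been read by then. Call time $n$ *clean* if $\phi_\lambda(x^*)=0$ for every $\lambda$ that is both hidden and exposed at time $n$. The following is the key estimate.

*Lemma* 3.3 — Let $X$ be a probe or an estimate chosen at time $n\le N$. Let $I$ be linked to $D\subset V$, and suppose that $m_k:=\lfloor F(u_k(n))\rfloor+1\le\bar m$ for $k\in I$. Then for $b>0$,
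$$P\big(n\text{ is clean},\ \|(X-x^*)_D\|\le b\big)\le C\prod_{k\in I}\frac{b}{\alpha_{m_k}}.$$

PROOF : Reveal the random seed of the scheme, the added Gaussian variables, and all marks and dummy vectors. Reveal also the coefficient and the list of each $\lambda$ that is marked or is not hidden at time $n$. Now run the scheme up to time $n$. Whenever entry $T_m+1$ of some other $\lambda$ is requested, reveal its coefficient and its list.

There are finitely many such requests, and each is determined by what was revealed before it. So, given the resulting $\sigma$-field $\mathcal G$, the unrevealed coefficients are still independent and uniform. Both $X$ and the set of exposed $\lambda$ are $\mathcal G$-measurable.

Replace the coefficients that are both hidden and exposed at time $n$ by fresh independent uniform variables. Call the new coefficients $\omega'$, the new map $h'$ and its zero $x'$. Given $\mathcal G$, *all* hidden coefficients of $\omega'$ are independent and uniform. If $n$ is clean, the altered bumps vanish at $x^*$. Then $h'(x^*)=0$, and so $x'=x^*$. It thus suffices to bound $P(\|(X-x')_D\|\le b\mid\mathcal G)$.

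Let $I'\subset D$ be the set of endpoints of disjoint paths from $I$. By Lemma 3.2 there is a unique $\bar x$ with
$$h'_{V\setminus I}(\bar x)=0,\qquad\bar x_{I'}=X_{I'}.$$
If $\|(X-x')_D\|\le b$, the same lemma gives $\|\bar x-x'\|\le Cb$, and hence
$$|h'_k(\bar x)|\le Cb\qquad\forall\,k\in I.\tag{14}$$

The point $\bar x$ depends only on $X$ and on the coefficients $\omega'$ of the components outside $I$. Condition on these as well. For each $k\in I$ choose $\lambda_k=(k,m_k,z)$ with $\phi_{\lambda_k}(\bar x)=1$. It is hidden at time $n$. Given all other coefficients, (14) confines each $\omega'_{\lambda_k}$ to an interval of length $Cb/\alpha_{m_k}$. These variables are independent and uniform, and the claim follows. □

*Lemma* 3.4 — If $\eta$ is a sufficiently small constant, then all times $n\le N$ are clean with probability at least $1-2\delta/3$.

PROOF : The marks are independent of $x^*$. So the probability that a marked bump is nonzero at $x^*$ is at most $d2^\Delta\sum_m\delta_m\le\delta/3$.

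For each $(i,m)$, with $j=j(i,m)$, let $H_{im}$ count the measurements $e\in E_{ij}(n'_{im})$ such that
$$s_e\text{ is clean}\quad\text{and}\quad\|(X_e-x^*)_{D_{ij}}\|\le2b_m.$$
Suppose that no marked bump is nonzero at $x^*$, and that $n\le N$ is the first time that is not clean. Then some $\lambda=(i,m,z)$ with $\phi_\lambda(x^*)\neq0$ is hidden at time $n$ and has been read more than $T_m$ times. We have $n\le n'_{im}$. Each measurement that read it has $\phi_\lambda(X_e)\ne0$ and was issued before $n$, hence at a clean time. Therefore $H_{im}\ge T_m+1$.

To bound $E[H_{im}]$, fix $e\in E_{ij}(n'_{im})$. Take $I\in\mathcal L_{ij}$ attaining $\Phi_{ij}(m/\beta,F(u(s_e)))$ with all terms positive. For $k\in I$ we have $F(u_k(s_e))<m/\beta\le m$. So at time $s_e$ we have $m_k\le m\le\bar m$, and
$$2b_m/\alpha_{m_k}\le Cm^2\,2^{F(u_k(s_e))-m/\beta}.$$
Lemmas 3.3 and 3.1 now give
$$E[H_{im}]\le Cm^{2\Delta}4^mJ^F_{ij}(n'_{im},m)\le C\eta\,4^mm^{-4}.$$
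By (13) and Markov's inequality, $P(H_{im}\ge T_m+1)\le C\eta m^{-2}$. For small $\eta$, the sum over $i$ and $m$ is at most $\delta/3$. □

This gives the second half of the main result.

***Theorem* 3.1** — *Fix any pattern, any time $N$ and any scheme, which may depend on both. There are smooth $h_{ij}$ satisfying* **(A1)-(A2)** *such that, under i.i.d. Gaussian noise of mean zero and variance $\sigma^2$,*
$$P\big(\|x(N)-x^*\|>\rho(N)/\Lambda(\rho(N))\big)\ge1-\delta.$$

PROOF : Choose $k$ with $u_k(N)=u_*(N)$. Apply Lemma 3.3 with $n=N$, $X=x(N)$ and $D=I=\{k\}$, so that $m_k=\bar m$. For $b=c\,\alpha_{\bar m}$ with $c$ small, the bound is at most $\delta/3$. By Lemma 3.4,
$$P(\|x(N)-x^*\|>b)\ge1-\delta.$$
This probability is an average over $\omega$, so the inequality holds for some fixed $\omega$.

Since $\bar m\le m_0+1+u_*(N)+g(u_*(N))$, we have $\bar m^22^{\bar m}\le C2^{Cg_0(u_*(N))}/\rho(N)$. Hence $b\ge\rho(N)/\Lambda(\rho(N))$ when the constant in $\Lambda$ is large enough. □

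## 4. Consequences

By Theorems 2.1 and 3.1, finding a minimax exponent reduces to solving the deterministic recursion (3)-(4). We do this in two cases. In the first, all sources deliver the same number of measurements without delay, and the exponent is set by a minimum cut.

***Corollary* 4.1** — *Divide the sources into two nonempty shifts. Each source of the first reports once at each of the times $1,\dots,N$, and each source of the second at $N+1,\dots,2N$, always with $s_e=t_e-1$. Let $W$ be the set of components that have a source in the second shift. Let $r$ be the largest number of vertex-disjoint paths from $W$ to $D_{ij}$, maximized over sources $(i,j)$ of the first shift. Then*
$$N^{-\beta/(2\beta+r)}\le\rho(2N)\le CN^{-\beta/(2\beta+r)}.$$

PROOF : Put $\tau=\beta/(2\beta+r)$. Up to time $N$ we have $u_k=0$ for $k\in W$. A source attaining $r$ therefore has $J_{ij}(2N,v)\le N2^{-v/\tau}$. By (6), this gives the first inequality.

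For the second, let $w(0)=0$ and $w(n)=(\tau\log n-K)^+$, with $K$ a large constant. We show by induction on $n\le N$ that $J_{ij}(n,w(n))\ge1$ for every source of the first shift, whenever $w(n)>0$. By (6), this implies $u_k(n)\ge w(n)$ for $k\notin W$.

Let $v=w(n)>0$, so that $n\ge2$. At least $n/3$ members of $E_{ij}(n)$ have $s_e\ge n/3$. For these, the induction hypothesis gives $u_k(s_e)\ge v-1$ for $k\notin W$. A member of $\mathcal L_{ij}$ has at most $r$ elements in $W$, so $\Phi_{ij}(v/\beta,u(s_e))\le rv/\beta+\Delta$. Hence
$$J_{ij}(n,v)\ge\tfrac n3\,2^{-v/\tau-\Delta}=\tfrac13\,2^{K/\tau-\Delta}\ge1.$$

A second induction gives $u_*(N+n)\ge w(n)$ for $n\le N$. Again let $v=w(n)>0$. The sources of the first shift already satisfy the condition in (6). A source of the second shift has at least $n/3$ measurements in $E_{ij}(N+n)$ with $u_*(s_e)\ge v-1$. So $J_{ij}(N+n,v)\ge\frac n3 2^{-2v-\Delta}\ge1$. □

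This separates the two kinds of asynchrony distinguished in [4]. If all $D_{ij}=V$, then $r=|W|$. With one source per component, $r\le d-1$. With several sources per component, $r=d$ is possible. On the other hand, if a single vertex meets all paths from $W$ to the arguments of the first shift, then $r\le1$ however large the network is.

For two Lipschitz sources in dimension one, the minimax error is $N^{-1/3}$ up to logarithms. No deterministic choice of step-sizes in (2) gives even a vanishing worst-case error for this pattern. Indeed, without noise the two choices $h_{11}(x)=\pm c\,(x-x(0))$ leave the iterate at $x(0)$ throughout the first shift. They then produce the same $x(2N)$, although for suitable $h_{12}$ the zeros differ.

The second case identifies how stale the measurements can be before the exponent $1/2$ is lost.

***Corollary* 4.2** — *Let $0<\gamma\le1$ and $\tau=1/\big(2+\Delta(1/\beta-\gamma)^+\big)$.*

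*(a) Suppose $\nu(n)\to\infty$. Suppose also that, for some $c'>0$ and all large $n$, every $E_{ij}(n)$ has at least $c'\nu(n)$ members with $\nu(s_e)\ge c'\nu(n)^\gamma$. Then $\rho(n)\le\nu(n)^{-\tau+o(1)}$.*

*(b) Suppose every source delivers exactly one measurement at each time $t\ge1$, issued at time $\lceil t^\gamma\rceil-1$. Suppose also that every component has a source with $|D_{ij}|=\Delta$. Then $\rho(n)=n^{-\tau+o(1)}$.*

PROOF : (a) Let $\tau_-=\liminf u_*(n)/\log\nu(n)$. For $y>0$ and every source, the measurements in the hypothesis give
$$J_{ij}(n,y\log\nu(n))\ge\nu(n)^{1-2y-\Delta(y/\beta-\gamma\tau_-)^+-o(1)}.$$
At $y=\tau_-$ the limiting exponent is $1-\tau_-/\tau$. If $\tau_-<\tau$, it is therefore positive for some $y>\tau_-$. By (6), this contradicts the definition of $\tau_-$.

(b) Part (a) applies with $\nu(n)=n$. For the converse, let $\tau_+=\limsup\max_iu_i(n)/\log n\le1/2$. Since $D_{ij}\in\mathcal L_{ij}$, a source with $|D_{ij}|=\Delta$ satisfies
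$$J_{ij}(n,y\log n)\le n^{1-2y-\Delta(y/\beta-\gamma\tau_+)^++o(1)}.$$
If $\tau_+>\tau$, the limiting exponent is negative for some $y\in(0,\tau_+)$. Every component has such a source, so (6) contradicts the definition of $\tau_+$. □

In particular, suppose that each source reports at most once per time step and with positive lower frequency. Then (a) gives the exponent $1/2$ as soon as $s_e\ge c't_e^{1/\beta}$ for all but finitely many delivered measurements. This covers the pattern of Section 1 on which (2) oscillates. For $\beta>1$ it permits delays that occupy all but a vanishing fraction of the elapsed time. By (b), the power $1/\beta$ cannot be lowered in general.

We have not determined whether the factor $\Lambda$ can be replaced by a constant.
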